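# A Geometric-Mean Law for Single-Policy Coverage in Offline KL-Regularized Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline KL-regularized contextual bandits can be learned from $O(\epsilon^{-1})$ samples under single-policy coverage. However, the known upper bound measures coverage by a function-class coefficient $D^2_{\pi^*}$, and the known lower bound measures it by a density ratio $C^{\pi^*}$. We determine the sample complexity as a function of both. For linear, and more generally convex, reward classes of dimension $d$, with $C^{\pi^*}\le C$ and $D^2_{\pi^*}\le K\le Cd$, it equals
$$\frac{\eta}{\epsilon}\,\min\big\{Kd,\ \sqrt{CKd}\big\}$$
up to a factor $O(\log d)$. The existing upper bound is therefore essentially unimprovable when $K\le C/d$. When $K=C$, where the two existing bounds appear to match, the truth is smaller than both by about $\sqrt d$. The lower bound uses a single linear class with two actions, and hides the reward by matching moments of the unknown context distribution. We also determine, to the same precision, how much unlabeled contexts help, and we show that convexity cannot be dropped.

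## 1 Introduction

Policy learning from logged data, including the fine-tuning of language models, often targets the objective
$$J(\pi)=\mathbb E_\pi[r]-\eta^{-1}\mathsf{KL}(\pi\|\pi^{\mathsf{ref}}),$$
where the reference policy $\pi^{\mathsf{ref}}$ also collects the data. The curvature of $J$ permits sample complexity of order $\epsilon^{-1}$ (Zhao et al., 2025). Zhao et al. (2026a) showed that it suffices for the data to cover the optimal policy $\pi^*$. Their algorithm KL-PCB uses $\tilde O(\eta D^2_{\pi^*}\epsilon^{-1}\log\mathcal N)$ samples, where $\log\mathcal N$ is the metric entropy of the reward class. They also proved a lower bound $\Omega(\eta C^{\pi^*}\epsilon^{-1}\log\mathcal N)$, and left the mismatch between the two coefficients open.

The mismatch is larger than the formulas suggest. On their hard instances, $D^2_{\pi^*}$ is already of order $C^{\pi^*}\log\mathcal N$. In terms of $D^2_{\pi^*}$, the lower bound is thus only $\eta D^2_{\pi^*}/\epsilon$, a full entropy factor below the upper bound. Ji et al. (2026) later removed this factor from the upper bound in the tabular case. For linear classes one might expect the same, because $D^2_{\pi^*}$ is a trace and already counts dimensions. This leads to the following question.

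> *How far can the upper bound be improved when both coverage coefficients are given?*

We answer it for convex classes of finite dimension. Each earlier bound is correct at one end of the parameter range, and a new rate holds in between (Table 1).

**Table 1.** Sample complexity for small $\epsilon$, in units of $\eta/\epsilon$, for dimension $d$ and $C^{\pi^*}\le C$, $D^2_{\pi^*}\le K\le Cd$. Logarithms are suppressed only for earlier work.

| | Zhao et al. (2026a) | Ji et al. (2026), tabular | This work |
|---|---|---|---|
| Upper | $Kd$ | $Cd$ | $\min\{Kd,\sqrt{CKd}\}$ |
| Lower | $Cd$ when $K\asymp Cd$ | $Cd$ when $K\asymp Cd$ | $K+\min\{Kd/\log d,\sqrt{CKd/\log d}\}$ |

### 1.1 Contributions

- We prove a lower bound for two-action linear bandits that exceeds $\eta K/\epsilon$ by a factor of up to $d/\log d$. The dimension factor that is removable in tabular problems is thus necessary under linear function approximation.
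- We match it with an algorithm whose expected suboptimality has no logarithmic factor and no burn-in. At $C=K$ the algorithm improves on $\eta\min\{C,K\}d/\epsilon$ by a factor $\sqrt d$.
- Both bounds allow additional unlabeled contexts. Up to a factor $\log d$, it takes $d\min\{1,C/K\}$ contexts per reward to remove the dependence on $d$.
- For nonconvex classes, the product $D^2_{\pi^*}\log\mathcal N$ is necessary even when $C\asymp K$ and the context distribution is known.

### 1.2 Key Related Work

**Regularized offline learning.** The closest results are those in Table 1. Later work treats forward KL (Zhao et al., 2026b; Erol and Guo, 2026) and tabular Markov decision processes (Hao et al., 2026; Liu, 2026). Our hard instances reuse the two-action decision problem from the lower bound of Zhao et al. (2026a). The Donsker–Varadhan step in Lemma 2.7 also appears in the pessimism lemma of Liu (2026).

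**Unknown designs.** An unknown sampling distribution can make linear functionals hard to estimate (Robins and Ritov, 1997). Chebyshev moment matching is a standard way to prove such statements (Wu and Yang, 2019). Ma et al. (2022) applied it to tabular off-policy evaluation with an unknown behavior policy, and theirs is the closest precedent for Lemma A.4. Here the behavior policy is known. What is new is to embed such estimation problems in a policy-learning problem with both coverage coefficients small, and to trade their size against their number.

**Regression under covariate shift.** After an instance-dependent burn-in, the risk is governed by a trace analogous to $D^2_{\pi^*}$ (Ge et al., 2024). In our problem, this rate cannot hold uniformly. Ma et al. (2023) reduce the ridge parameter to handle bounded density ratios. Their ridge bound requires $\tau\ge10$ in our normalization, whereas we also need $\tau\ll1$. We combine the predictor of Vovk (2001) and Azoury and Warmuth (2001), an exchangeability argument as in Mourtada and Rosasco (2022), and a truncation in the spirit of Catoni (2012).

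**Notation.** The context set $\mathcal S$ and action set $\mathcal A$ are countable, and $x=(s,a)$ ranges over $\mathcal X=\mathcal S\times\mathcal A$. We write $\langle\mu,f\rangle=\sum_x\mu(x)f(x)$ and $[k]=\{1,\dots,k\}$. Vector norms are Euclidean and logarithms are natural. The symbols $\gtrsim$ and $\asymp$ hide absolute constants.

## 2 KL-regularized Contextual Bandits with Convex Reward Classes

### 2.1 Problem Setup

The learner knows $\eta>0$ and a *model* $(\mathcal S,\mathcal A,\pi^{\mathsf{ref}},\mathcal G)$ with $\mathcal G\subset[0,1]^{\mathcal X}$. An *instance* consists of a context distribution $\rho$, a mean reward $r\in\mathcal G$, and a noise law, all unknown. Given $x$, the noise has mean zero and variance at most one. This includes $1$-sub-Gaussian noise.

Let $\mu=\rho\times\pi^{\mathsf{ref}}$. The learner observes i.i.d. pairs $x_1,\dots,x_m\sim\mu$, and independent noisy rewards $y_i=r(x_i)+\varepsilon_i$ for the first $n\le m$ of them. The usual offline protocol is $m=n$. The other $m-n$ pairs amount to unlabeled contexts, since the learner can draw their actions itself.

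The objective is
$$J(\pi)=\mathbb E_{(s,a)\sim\rho\times\pi}\Big[r(s,a)-\eta^{-1}\log\frac{\pi(a|s)}{\pi^{\mathsf{ref}}(a|s)}\Big].$$
Its maximizer is $\pi^*(a|s)\propto\pi^{\mathsf{ref}}(a|s)e^{\eta r(s,a)}$. With $\mu^*=\rho\times\pi^*$, substitution gives
$$\mathrm{SubOpt}(\pi):=J(\pi^*)-J(\pi)=\eta^{-1}\mathsf{KL}(\rho\times\pi\,\|\,\mu^*).\tag{1}$$

**Assumption 2.1.** The class $\mathcal G$ is convex, and $\mathcal V=\operatorname{span}(\mathcal G-\mathcal G)$ has dimension at most $d$, where $d\ge1$.

This covers every $d$-dimensional linear class with a convex parameter set.

**Definition 2.2** (Concentrability; Zhao et al., 2026a). With $0/0=0$, let
$$C^{\pi^*}=\sup_{s,a}\frac{\pi^*(a|s)}{\pi^{\mathsf{ref}}(a|s)},\qquad D^2(x)=\sup_{g,g'\in\mathcal G}\frac{(g(x)-g'(x))^2}{\langle\mu,(g-g')^2\rangle},\qquad D^2_{\pi^*}=\langle\mu^*,D^2\rangle .$$
An instance is *$(C,K)$-covered* if $C^{\pi^*}\le C$ and $D^2_{\pi^*}\le K$. The learner is given $C\ge1$ and $K>0$.

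Since $\mathcal G-\mathcal G$ is convex and symmetric, its positive multiples fill $\mathcal V$. The supremum defining $D^2(x)$ may therefore be taken over all of $\mathcal V$.

Let $d_\mu\le d$ be the dimension of $\mathcal V$ in $L^2(\mu)$. Expanding in an orthonormal basis gives $\langle\mu,D^2\rangle=d_\mu$. Since $e^{-\eta}\le\pi^*/\pi^{\mathsf{ref}}\le e^\eta$,
$$C^{\pi^*}\le e^\eta,\qquad e^{-\eta}d_\mu\le D^2_{\pi^*}\le C^{\pi^*}d_\mu.\tag{2}$$
In particular, nothing is lost by assuming $K\le Cd$.

### 2.2 Algorithm

Fix $g_0\in\mathcal G$. Apply John's theorem (Lemma C.1) to $(\mathcal V,\|\cdot\|_\infty)$, and let $\phi(x)$ represent evaluation at $x$ in an orthonormal basis. The coordinates of $\phi$ belong to $\mathcal V$, and
$$f:=r-g_0=\langle\phi(\cdot),\vartheta\rangle,\qquad |f|\le1,\qquad \|\phi(x)\|\le1,\qquad\|\vartheta\|^2\le d.\tag{3}$$
Put $\phi_i=\phi(x_i)$, $\kappa=m/n$ and $\lambda=4\eta$.

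> **Algorithm 1: Capped pessimistic ridge**
>
> 1. If $Kd/m\le\sqrt{CKd/(nm)}$, set $(\tau,\beta)=(1,\sqrt d)$. Otherwise set $(\tau,\beta)=\big(\sqrt{Km/(Cdn)},\,0\big)$.
> 2. For each $x$, let
> $$M_x=\tau I+\phi(x)\phi(x)^\top+\sum_{i=1}^m\phi_i\phi_i^\top,\qquad h(x)=\phi(x)^\top M_x^{-1}\phi(x),\qquad \gamma_i(x)=\phi(x)^\top M_x^{-1}\phi_i.$$
> 3. Form the penalized estimate
> $$\hat g(x)=g_0(x)+\sum_{i=1}^n\min\big\{\kappa\gamma_i(x)(y_i-g_0(x_i)),\ \lambda^{-1}\big\}-(1+2\lambda\kappa)h(x)-\beta\sqrt{h(x)}.$$
> 4. Output the *capped policy* of $\hat g$,
> $$\hat\pi(a|s)=\pi^{\mathsf{ref}}(a|s)\min\{C,\ Z_se^{\eta\hat g(s,a)}\},$$
> where $Z_s>0$ normalizes $\hat\pi(\cdot|s)$.

The constant $Z_s$ exists by continuity, because $\hat g$ is bounded and $C\ge1$. The algorithm does not use $\rho$.

### 2.3 Theoretical Results

Both bounds are expressed through
$$R_d(n,m)=\frac Kn+\min\Big\{\frac{Kd}{m},\ \sqrt{\frac{CKd}{nm}}\Big\}.$$

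**Theorem 2.3** (Upper bound). Under Assumption 2.1, for all $m\ge n\ge1$ and every $(C,K)$-covered instance, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le128\,\eta R_d(n,m).$$
If $T$ is odd and $32\log(1/\delta)\le T\le n$, a median-of-$T$ version satisfies $\mathrm{SubOpt}(\hat\pi)=O(T\eta R_d(n,m))$ with probability at least $1-\delta$.

Our main result is a matching lower bound with $d/\log d$ in place of $d$.

**Theorem 2.4** (Lower bound). Let $d\ge3$, $C\ge2$, $8\le K\le Cd$ and $\eta\ge2\log\max\{C,8d/K\}$. There is a model with two actions and
$$\mathcal G=\{\langle\phi(\cdot),\theta\rangle:\theta\in[0,1]^d\},$$
where each $\phi(x)$ is a probability vector, with the following property. For all $m\ge n\ge2d\log d$ and every algorithm, there is a $(C,K)$-covered instance with standard Gaussian noise on which, with probability at least $1/5$,
$$\mathrm{SubOpt}(\hat\pi)\gtrsim\min\{\eta\underline R,\ \sqrt{\underline R},\ 1\},\qquad \underline R:=R_{d/\log d}(n,m).$$
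If the algorithm is also given $\rho$, the same holds with $\underline R=K/n$.

By (2), an instance with $d_\mu=d$ and coefficients exactly $C$ and $K$ must have $\eta\ge\log\max\{C,d/K\}$. The condition on $\eta$ is this feasibility condition up to constants.

Let $n^*(\epsilon)$ be the least $n$ such that, in every model satisfying Assumption 2.1, some algorithm with $m=n$ is $\epsilon$-optimal with probability at least $9/10$ on every $(C,K)$-covered instance.

**Corollary 2.5.** For parameters as in Theorem 2.4 and all sufficiently small $\epsilon$,
$$\frac\eta\epsilon\Big(K+\min\Big\{\frac{Kd}{\log d},\sqrt{\frac{CKd}{\log d}}\Big\}\Big)\ \lesssim\ n^*(\epsilon)\ \lesssim\ \frac\eta\epsilon\min\{Kd,\sqrt{CKd}\}.$$

For $K\le C/d$, the rate $\eta Kd/\epsilon$ of Zhao et al. (2026a) is optimal up to logarithms. For $K=Cd$, the answer is $\Theta(\eta Cd/\epsilon)$. Between these ends, it is the geometric mean of $\eta K/\epsilon$ and $\eta Cd/\epsilon$, up to a logarithmic factor. For example, constant $C$ and $K$ give $\tilde\Theta(\eta\sqrt d/\epsilon)$.

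**Remark 2.6** (The role of $\rho$). We have $R_d(n,m)\le2K/n$ exactly when $m/n\ge d\min\{1,C/K\}$. Theorem 2.4 shows that this ratio is necessary, up to a factor $O(\log d)$, for the rate $\eta K/n$. A learner that knows $\rho$ can simulate contexts, so its sample complexity is $\Theta(\eta K/\epsilon)$.

The bonus of KL-PCB uses the population quantity $D^2(x)$, which Zhao et al. (2026a) suggest estimating from data. The second term of our lower bound applies to every such data-driven implementation. It does not apply to a learner that is handed $\rho$ or $D^2(\cdot)$.

### 2.4 Proof Overview of Theorems 2.3 and 2.4

**Upper bound.** Subtracting a pointwise bound on the ridge bias leads to the term $Kd/m$. To do better, we leave the bias unpenalized and let the cap control it in $L^2(\mu)$. The next lemma allows one part of the error to be handled by pessimism and the other by the cap. Let $\Psi(t)=e^t-1-t$, and define
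$$\ell_x(y)=\min_{u+v=y}\Big\{\frac{\mu^*(x)}{2\eta}\Psi(4\eta u)+8\eta C\mu(x)v^2\Big\},\qquad \mathcal L(g)=\sum_x\ell_x\big(g(x)-r(x)\big).$$

**Lemma 2.7.** If $C^{\pi^*}\le C$, the capped policy of any bounded function $g$ has suboptimality at most $\mathcal L(g)$.

With ridge parameter $\tau$, the noise contributes about $\eta(1+1/\tau)K/n$ through $u$. The bias contributes about $\eta C\tau d/m$ through $v$. Balancing the two gives the geometric mean.

**Lower bound.** Split the coordinates into $k\approx d/b$ blocks of size $b$. Each block has one *target* context, where the optimal policy depends on the average of the block's coordinates. The learner has two sources of information about the target's reward.

The first is direct observation. The relevant action is sampled about $n/(kC)$ times, which leaves a squared error of order $kC/n$.

The second is a set of $b$ rare *probe* contexts, each revealing one coordinate. The probes keep $D^2$ at the target of order $K$. The optimal policy avoids their informative actions, so they add little to $D^2_{\pi^*}$ themselves. We correlate each probe's unknown frequency with its coordinate, so that the observed probes carry almost no information about the block average. The $b$ errors then add with a common sign, leaving a squared error of order $Kb/(m\log d)$.

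Both sources fail at squared error $\min\{Cd/(bn),\,Kb/(m\log d)\}$. Maximizing over $b$ gives the second term of $\underline R$.

## 3 KL-regularized Contextual Bandits with Nonconvex Reward Classes

Without convexity, no improvement of this kind is possible in general.

**Proposition 3.1.** Let $S\ge24$ be an integer, $C\ge2$, $\eta\ge2\log C$ and $n\ge CS\max\{1,\eta^2\}$. There are a two-action model with $\log|\mathcal G|\asymp S$ and $\dim\mathcal V\le S$, and a fixed $\rho$, such that every $r\in\mathcal G$ gives a $(C,4C)$-covered instance. Every algorithm, even one that knows $\rho$, has $\mathrm{SubOpt}(\hat\pi)\gtrsim\eta CS/n$ with probability at least $1/2$ on one of these instances.

Thus the bound $\eta D^2_{\pi^*}\epsilon^{-1}\log\mathcal N$ is tight, up to logarithms, for general classes. The proof restricts the hypercube construction of Zhao et al. (2026a) to an error-correcting code. This lowers $D^2_{\pi^*}$ from order $CS$ to order $C$ while keeping the entropy of order $S$.

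## 4 Conclusion and Future Work

For convex reward classes, neither single-policy coefficient determines the sample complexity alone. The answer is $\eta\epsilon^{-1}\min\{Kd,\sqrt{CKd}\}$ up to a factor $O(\log d)$, and everything beyond $\eta K/\epsilon$ is the cost of not knowing the context distribution. Two questions remain. We do not know whether $d$ or $d/\log d$ is the correct quantity in the rate. Algorithm 1 also takes $C$ and $K$ as inputs, and we have not shown that its rate can be attained without them.

## A Missing Proofs from Section 2

### A.1 Proof of Lemma 2.7

Let $\hat\pi$ be the capped policy of $g$, let $\hat\mu=\rho\times\hat\pi$, and let $G=\mathrm{SubOpt}(\hat\pi)$. Then $G$ is finite because $\hat\pi/\pi^*\le Ce^\eta$.

The number $\min\{C,Z_se^{\eta g(s,a)}\}$ maximizes
$$w\mapsto w\big(\eta g(s,a)+1+\log Z_s\big)-w\log w$$
over $[0,C]$. Averaging over $\pi^{\mathsf{ref}}$ shows that $\hat\pi$ maximizes the regularized objective with reward $g$ among policies $\pi\le C\pi^{\mathsf{ref}}$. Since $\pi^*$ is such a policy,
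$$G\le\langle\hat\mu-\mu^*,\,g-r\rangle.\tag{4}$$

The minimum defining $\ell_x(y)$ is attained at some $u$ between $0$ and $y$. We may therefore write $g-r=u+v$ with bounded functions $u,v$ that attain it at every $x$.

By (1), Lemma C.2(a) and $\log t\le t-1$,
$$4\eta\langle\hat\mu,u\rangle\le\eta G+\langle\mu^*,e^{4\eta u}-1\rangle .$$
Rearranging gives
$$\langle\hat\mu-\mu^*,u\rangle\le\frac G4+\frac1{4\eta}\langle\mu^*,\Psi(4\eta u)\rangle .$$
By the AM–GM inequality, Lemma C.2(b) and $\hat\mu,\mu^*\le C\mu$,
$$\langle\hat\mu-\mu^*,v\rangle\le\frac1{4\eta}\sum_x\big(\sqrt{\hat\mu}-\sqrt{\mu^*}\big)^2+\eta\sum_x\big(\sqrt{\hat\mu}+\sqrt{\mu^*}\big)^2v^2\le\frac G4+4\eta C\langle\mu,v^2\rangle .$$
Substituting the last two displays into (4) gives $G\le G/2+\mathcal L(g)/2$. ∎

### A.2 Proof of Theorem 2.3

Define
$$B(x)=\tau\phi(x)^\top M_x^{-1}\vartheta,\qquad \bar f(x)=\sum_{i=1}^m\gamma_i(x)f(x_i),$$
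$$\xi(x)=\sum_{i=1}^n\min\{\kappa\gamma_i(x)(y_i-g_0(x_i)),\lambda^{-1}\}-\bar f(x).$$
The matrix $M_x$ dominates each of $\phi(x)\phi(x)^\top$, $\sum_i\phi_i\phi_i^\top$ and $\tau I$, and equals their sum. With (3) and Cauchy–Schwarz, this gives
$$0\le h\le1,\qquad\sum_{i=1}^m\gamma_i^2\le h,\qquad|B|\le\sqrt{\tau dh},\qquad\bar f=f-hf-B.\tag{5}$$
Let $\mathcal F$ be generated by the empirical distribution of $x_1,\dots,x_m$. The functions $h$, $B$ and $\bar f$ are $\mathcal F$-measurable. Given $\mathcal F$, the order of the $m$ pairs is uniformly random.

**Lemma A.1.** For every $x$, $\ \mathbb E\,h(x)\le(1+1/\tau)D^2(x)/m$.

*Proof.* Assume $D^2(x)<\infty$. Evaluation at $x$ is then a linear functional of norm $D(x)$ on $\mathcal V$, viewed inside $L^2(\mu)$. Let $w$ be its Riesz representer, so that $\langle\mu,w^2\rangle=D^2(x)$ and $\mathbb E[w(x_i)\phi_i]=\phi(x)$.

Put $c_i=w(x_i)/m$ and $\chi=\phi(x)-\sum_{i\le m}c_i\phi_i$. Then $\mathbb E\|c\|^2=D^2(x)/m$. By independence and $\|\phi_i\|\le1$, also $\mathbb E\|\chi\|^2\le D^2(x)/m$.

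For $y=M_x^{-1}\phi(x)$, Cauchy–Schwarz gives
$$h(x)=\sum_ic_i\langle\phi_i,y\rangle+\langle\chi,y\rangle\le\big(\|c\|^2+\|\chi\|^2/\tau\big)^{1/2}\big(y^\top M_xy\big)^{1/2}.$$
Since $y^\top M_xy=h(x)$, we get $h(x)\le\|c\|^2+\|\chi\|^2/\tau$. Take expectations. ∎

**Lemma A.2.** $\mathbb E\langle\mu,B^2\rangle\le\tau d/(4m)$.

*Proof.* Draw an independent $x_{m+1}\sim\mu$ and let $H=\sum_{i\le m+1}\phi_i\phi_i^\top$. The matrix $M_{x_{m+1}}=H+\tau I$ is a symmetric function of the $m+1$ pairs. By exchangeability,
$$\mathbb E\,B(x_{m+1})^2=\frac{\tau^2}{m+1}\,\mathbb E\big[\vartheta^\top(H+\tau I)^{-1}H(H+\tau I)^{-1}\vartheta\big].$$
Now use $t/(t+\tau)^2\le1/(4\tau)$ for $t\ge0$, and $\|\vartheta\|^2\le d$. ∎

**Lemma A.3.** Fix $x$ and let $\sigma^2=2\kappa h(x)$. Then
$$\mathbb E[e^{\lambda\xi(x)}\mid\mathcal F]\le e^{\lambda^2\sigma^2},\qquad\mathbb E[\xi(x)\mid\mathcal F]\ge-\lambda\sigma^2/4.$$

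*Proof.* For all real $t$,
$$e^{\min\{t,1\}}\le1+t+t^2,\qquad\min\{t,1\}\ge t-t^2/4.\tag{6}$$
Let $Y_i=\kappa\gamma_i(y_i-g_0(x_i))$ for $i\le n$. Given $x_1,\dots,x_m$, these variables are independent, with means $\kappa\gamma_if(x_i)$ and second moments at most $2\kappa^2\gamma_i^2$.

For all $i\le m$, set $A_i=1+\lambda\kappa\gamma_if(x_i)+2\lambda^2\kappa^2\gamma_i^2$, which is positive. By (6), Lemma C.2(c) and (5),
$$\mathbb E\big[e^{\lambda(\xi+\bar f)}\mid\mathcal F\big]\le\mathbb E\Big[\prod_{i\le n}A_i\,\Big|\,\mathcal F\Big]\le\Big(\frac1m\sum_{i\le m}A_i\Big)^n\le\exp\big(\lambda\bar f+2\lambda^2\kappa h\big).$$
This is the first claim. The random order also gives $\mathbb E[\sum_{i\le n}Y_i\mid\mathcal F]=\bar f$ and $\mathbb E[\sum_{i\le n}Y_i^2\mid\mathcal F]\le\sigma^2$. The second inequality in (6), applied to $t=\lambda Y_i$, gives the second claim. ∎

**The bound in expectation.** By (5),
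$$\hat g-r=(\xi-\lambda\sigma^2)-h(1+f)-B-\beta\sqrt h .$$
We will write this as $u+v$, where $u=\xi-\lambda\sigma^2+\zeta$ and $\zeta\le0$ is $\mathcal F$-measurable. Lemma A.3 and the inequality $\Psi(t)\le t^2/2$ for $t\le0$ give
$$\mathbb E[\Psi(\lambda u)\mid\mathcal F]\le\Psi(\lambda\zeta)+\tfrac54\lambda^2\sigma^2\le\lambda^2\big(\tfrac12\zeta^2+\tfrac52\kappa h\big).$$
Since $\lambda=4\eta$,
$$\mathbb E\,\mathcal L(\hat g)\le\eta\,\mathbb E\langle\mu^*,4\zeta^2+20\kappa h\rangle+8\eta C\,\mathbb E\langle\mu,v^2\rangle.\tag{7}$$
Lemma A.1 gives $\mathbb E\langle\mu^*,h\rangle\le(1+1/\tau)K/m$.

*Case $(\tau,\beta)=(1,\sqrt d)$.* Take $v=0$ and $\zeta=-h(1+f)-B-\sqrt{dh}$. By (5), $-4\sqrt{dh}\le\zeta\le0$. The right side of (7) is at most
$$\eta(64d+20\kappa)\frac{2K}m=\eta\Big(\frac{40K}n+\frac{128Kd}m\Big).$$

*Case $\beta=0$.* Take $v=-B$ and $\zeta=-h(1+f)$, so that $\zeta\le0$ and $\zeta^2\le4h$. By Lemma A.2 and $\kappa\ge1$, the right side of (7) is at most
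$$\eta\Big(\frac{36K}n+\frac{36K}{\tau n}+\frac{2C\tau d}m\Big)=\eta\Big(\frac{36K}n+38\sqrt{\frac{CKd}{nm}}\Big).$$

The choice in Step 1 therefore yields $\mathbb E\,\mathcal L(\hat g)\le128\eta R_d(n,m)$. Lemma 2.7 proves the first statement.

**The bound in probability.** Split the data into $T$ disjoint groups, each with $\lfloor m/T\rfloor$ pairs and $\lfloor n/T\rfloor$ rewards. Run Steps 1–3 on each group to get $\hat g_1,\dots,\hat g_T$. Output the capped policy of their pointwise median $\tilde g$.

Each group has $\mathbb E\,\mathcal L(\hat g_t)\le\bar R:=256T\eta R_d(n,m)$. Call a group *good* if $\mathcal L(\hat g_t)\le8\bar R$, which has probability at least $7/8$. By Hoeffding's inequality, at least $3T/4$ groups are good with probability at least $1-e^{-T/32}\ge1-\delta$.

Each $\ell_x$ is convex, nonnegative and zero at the origin. Hence, for every $x$, at least $T/2$ groups have loss $\ell_x$ no smaller than that of the median. On the event above, at least $T/4$ of these groups are good. Summing over $x$,
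$$\mathcal L(\tilde g)\le\frac4T\sum_{t\text{ good}}\mathcal L(\hat g_t)\le32\bar R .$$
Lemma 2.7 completes the proof. ∎

### A.3 Proof of Theorem 2.4

We first construct the joint law of a probe's frequency $p$ and sign $z$.

**Lemma A.4.** For every integer $L\ge1$ there is a finitely supported random pair $(p,z)\in[(8L)^{-2},1]\times\{\pm1\}$ such that $\mathbb Ez\ge63/65$, and $\mathbb E[zQ(p)]=0$ for every polynomial $Q$ of degree at most $L$ with $Q(0)=0$.

*Proof.* Let $a=(8L)^{-2}$ and $U(p)=T_L\big(\frac{1+a-2p}{1-a}\big)$, where $T_L$ is the Chebyshev polynomial of the first kind. There are points $a=p_0<\dots<p_L=1$ with $U(p_t)=(-1)^t$.

For every $Q$ of degree at most $L$, Lagrange interpolation gives
$$Q(0)=\sum_{t=0}^Lw_tQ(p_t),\qquad w_t=\prod_{t'\ne t}\frac{p_{t'}}{p_{t'}-p_t}.$$
The weight $w_t$ has sign $(-1)^t$. Taking $Q=U$ and using the convexity of $\operatorname{artanh}$ on $[0,1)$,
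$$W:=\sum_t|w_t|=T_L\Big(\frac{1+a}{1-a}\Big)=\cosh\Big(2L\operatorname{artanh}\frac1{8L}\Big)\le\cosh\Big(2\operatorname{artanh}\frac18\Big)=\frac{65}{63}.$$
Let $(p,z)=(p_t,(-1)^t)$ with probability $|w_t|/W$. Then $\mathbb E[zQ(p)]=Q(0)/W$ for every $Q$ of degree at most $L$, which gives both claims. ∎

**Step 1: the instances.** We use two choices of a block size $b\in[d-2]$, a mass $q$, and a law $\nu$ on $[p_{\min},1]\times\{\pm1\}$.

- *Choice I.* Let $L=\lceil\log(8d)\rceil$, so that $L\le4\log d$. Let $\nu$ be the law in Lemma A.4, and set
$$p_{\min}=(8L)^{-2},\qquad q=\frac L{8m},\qquad b=\min\{\lfloor b^*\rfloor,d-2\},\qquad b^*=\sqrt{\frac{CdmL}{Kn}}.$$
Here $b^*\ge1$ because $K\le Cd$ and $n\le m$.
- *Choice II.* Let $\nu$ be the point mass at $(1,1)$, and set $p_{\min}=1$, $q=1/(16n)$ and $b=1$.

In both cases put
$$k=\Big\lfloor\frac{d-2}b\Big\rfloor\ge\frac d{6b},\qquad\Delta^2=\min\Big\{\frac14,\ \frac{kC}n,\ \frac{Kbqp_{\min}}2\Big\},\qquad\alpha=1-\frac{3\Delta}4-\frac{\log(C-1)}\eta.\tag{8}$$
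The assumption $m\ge n\ge2d\log d$ gives $kbq\le1/4$. The assumptions $C\ge2$ and $\eta\ge2\log C$ give $\alpha\in[0,1]$.

Name $kb+2$ of the standard basis vectors of $\mathbb R^d$ as $\mathbf e_+$, $\mathbf e_-$ and $\mathbf e_{ij}$, for $i\in[k]$ and $j\in[b]$. Independently draw uniform signs $\omega_i$ and pairs $(p_{ij},z_{ij})\sim\nu$. Let $\mathcal A=\{0,1\}$, and define the contexts as follows.

| Context $s$ | $\rho(s)$ | Reference probability of action $1$ | $\phi(s,1)$ | $\phi(s,0)$ |
|---|---|---|---|---|
| anchor $s_+$ | $\frac12-kbq$ | $\frac12$ | $\mathbf e_+$ | $\mathbf e_+$ |
| anchor $s_-$ | $\frac14$ | $\frac12$ | $\mathbf e_-$ | $\mathbf e_-$ |
| probe $o_{ij}$ | $qp_{ij}$ | $\frac12$ | $\mathbf e_{ij}$ | $\mathbf e_+$ |
| blank $\bar o_{ij}$ | $q(1-p_{ij})$ | $\frac12$ | $\mathbf e_+$ | $\mathbf e_+$ |
| target $t_i$ | $\frac1{4k}$ | $\frac1C$ | $(1-\Delta)\mathbf e_++\frac\Delta b\sum_j\mathbf e_{ij}$ | $\alpha\mathbf e_++(1-\alpha)\mathbf e_-$ |

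The features and the reference policy do not depend on the random draws. The reward parameter is
$$\theta_+=1,\qquad\theta_-=0,\qquad\theta_{ij}=\frac{1+\omega_iz_{ij}}4,$$
with unused coordinates set to zero. Writing $\bar z_i=b^{-1}\sum_jz_{ij}$, we have
$$r(t_i,1)=1-\frac{3\Delta}4+\frac{\Delta\omega_i\bar z_i}4,\qquad\log\frac{\pi^*(1|t_i)}{\pi^*(0|t_i)}=\frac{\eta\Delta\omega_i\bar z_i}4.\tag{9}$$

The model in the theorem is the disjoint union of these context sets over all $(n,m)$ and both choices. It is countable, and each hard instance is supported on one component.

**Step 2: every instance is $(C,K)$-covered.** All reference probabilities are at least $1/C$, so $C^{\pi^*}\le C$.

Let $\mu_l=\mu\{x:\phi(x)=\mathbf e_l\}$. For every $w\in\mathbb R^d$ we have $\mathbb E_\mu\langle\phi,w\rangle^2\ge\sum_l\mu_lw_l^2$. Cauchy–Schwarz then gives
$$D^2(x)\le\sum_l\phi_l(x)^2/\mu_l .$$
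Here $\mu_\pm\ge1/4$ and $\mu_{ij}\ge qp_{ij}/2$. Consequently,
$$D^2(o_{ij},1)\le\frac2{qp_{ij}},\qquad D^2(t_i,1)\le4+\frac{2\Delta^2}{bqp_{\min}}\le4+K,$$
and $D^2\le4$ at all other pairs of the component.

At a probe, action $0$ has reward $1$ and action $1$ has reward at most $1/2$. Thus $\pi^*(1|o_{ij})\le e^{-\eta/2}\le K/(8d)$. The targets have total mass $1/4$, so
$$D^2_{\pi^*}\le4+\frac K4+\sum_{i,j}qp_{ij}\cdot\frac K{8d}\cdot\frac2{qp_{ij}}\le4+\frac K2\le K.$$

**Step 3: each sign is hidden.** Fix $i$, and condition on all variables of the other blocks. Let $P_\pm$ be the law of the data given $\omega_i=\pm1$, averaged over $(p_{ij},z_{ij})_{j\le b}$. Define $Q_\pm$ in the same way, but with the mean reward at $(t_i,1)$ replaced by $1-3\Delta/4$.

For fixed values of all the variables, the KL divergence between the data laws before and after this replacement is at most
$$n\cdot\frac1{4kC}\cdot\frac12\Big(\frac\Delta4\Big)^2\le\frac1{128}.$$
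Pinsker's inequality and convexity give $\mathsf{TV}(P_\pm,Q_\pm)\le1/16$. We claim that also
$$\mathsf{TV}(Q_+,Q_-)\le1/16.\tag{10}$$

*Choice II.* Here $\rho$ is deterministic. The two laws can be coupled to agree unless $o_{i1}$ occurs among the first $n$ contexts. That event has probability at most $nq=1/16$.

*Choice I.* Reveal $\omega_iz_{ij}$ whenever $o_{ij}$ occurs among the $m$ contexts. Under $Q_\pm$, the data can be generated from the context sequence and these revealed signs by one common kernel. It therefore suffices to compare the joint laws of the contexts and the revealed signs.

First merge each $o_{ij}$, $j\le b$, with its blank. Each merged context has mass $q$, so the merged sequence is independent of the variables of block $i$. Let $N_j\sim\mathrm{Bin}(m,q)$ count the occurrences of the $j$-th merged context.

Given the merged sequence and $\omega_i$, the remaining observations are independent across $j$. The pattern with no probe has probability $\mathbb E(1-p)^{N_j}$. A specified pattern with $l\ge1$ probes, together with revealed sign $\varsigma$, has probability
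$$\mathbb E\Big[p^l(1-p)^{N_j-l}\,\frac{1+\varsigma\omega_iz}2\Big].$$
If $N_j\le L$, Lemma A.4 shows that this does not depend on $\omega_i$. Hence, using $e/8<1/e$,
$$\mathsf{TV}(Q_+,Q_-)\le b\binom m{L+1}q^{L+1}\le d\Big(\frac e8\Big)^{L+1}\le de^{-L-1}\le\frac1{8e}<\frac1{16}.$$

This proves (10). The triangle inequality now gives $\mathsf{TV}(P_+,P_-)\le3/16$.

**Step 4: from testing to suboptimality.** Let $\hat\omega_i=1$ if $\hat\pi(1|t_i)\ge1/2$, and $\hat\omega_i=-1$ otherwise. By Step 3,
$$\mathbb P(\hat\omega_i\ne\omega_i)\ge\tfrac12\big(1-\tfrac3{16}\big)=\tfrac{13}{32}.$$
Markov's inequality applied to $1-\bar z_i\ge0$ gives $\mathbb P(\bar z_i<1/2)\le4/65<1/16$.

Call block $i$ *missed* if $\hat\omega_i\ne\omega_i$ and $\bar z_i\ge1/2$. Each block is missed with probability at least $11/32>1/3$. The fraction of missed blocks lies in $[0,1]$, so it is at least $1/6$ with probability at least $1/5$. On this event, (1), (9) and Lemma C.3 give
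$$\mathrm{SubOpt}(\hat\pi)\ge\frac1{24\eta}\cdot\frac1{12}\min\Big\{\frac{\eta^2\Delta^2}{64},\frac{\eta\Delta}8\Big\}\ge2^{-15}\min\{\eta\Delta^2,\Delta\}.\tag{11}$$
The probability here averages over instances. Some fixed instance therefore satisfies (11) with probability at least $1/5$.

**Step 5: evaluating $\Delta$.** In Choice I, $b\le b^*$ implies
$$\frac{kC}n\ge\frac{Cd}{6bn}\ge\frac{Kb}{6mL}.$$
Thus (8) becomes $\Delta^2=\min\{1/4,\ Kb/(1024mL)\}$. Since $b\ge\frac13\min\{b^*,d\}$ and $L\le4\log d$,
$$\Delta^2\gtrsim\min\Big\{1,\ \frac{Kd}{m\log d},\ \sqrt{\frac{CKd}{nm\log d}}\Big\}.$$
In Choice II, $kC\ge Cd/3\ge K/3$, so $\Delta^2=\min\{1/4,\ K/(32n)\}$.

One of the two choices therefore has $\Delta^2\gtrsim\min\{1,\underline R\}$. Substituting into (11) and using $\eta>1$ proves the main claim. In Choice II, $\rho$ is the same for all instances, which proves the claim for known $\rho$. ∎

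### A.4 Proof of Corollary 2.5

Since $K\le Cd$, we have $R_d(n,n)\le2\min\{Kd,\sqrt{CKd}\}/n$. Theorem 2.3 and Markov's inequality give the upper bound.

For the lower bound, write $R_{d/\log d}(n,n)=A/n$, where $A$ does not depend on $n$. Let $n_0=\lceil\max\{2d\log d,\eta^2A\}\rceil$. For $n\ge n_0$, Theorem 2.4 forces suboptimality $\gtrsim\eta A/n$ with probability at least $1/5$. An algorithm using fewer than $n_0$ samples can be run on $n_0$ samples, so it also fails once $\epsilon$ is small enough. Hence $n^*(\epsilon)\gtrsim\eta A/\epsilon$. ∎

## B Missing Proof from Section 3

*Proof of Proposition 3.1.* Let $\mathcal S=[S]$ with $\rho$ uniform, $\mathcal A=\{0,1\}$ and $\pi^{\mathsf{ref}}(1|s)=1/C$. Use standard Gaussian noise. Set $\Delta^2=CS/(64n)$, so that $\Delta\le1/8$ and $\eta\Delta\le1/8$.

Take the code $\Omega$ from Lemma C.4(a). Let $\mathcal G=\{g_\omega:\omega\in\Omega\}$, where
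$$g_\omega(s,1)=\tfrac34+\Delta\omega_s,\qquad g_\omega(s,0)=\tfrac34-\eta^{-1}\log(C-1).$$
These functions take values in $[0,1]$, and $C^{\pi^*}\le C$. Distinct codewords satisfy $\langle\mu,(g_\omega-g_{\omega'})^2\rangle\ge\Delta^2/C$ and $(g_\omega-g_{\omega'})^2\le4\Delta^2$. Thus $D^2(x)\le4C$ everywhere.

Under $g_\omega$, the optimal log-odds at $s$ are $\eta\Delta\omega_s$. At each context where two codewords differ, Lemma C.3 applies to at least one of them. The suboptimalities of any policy under two distinct codewords therefore sum to at least $\eta\Delta^2/48$. In particular, a policy with suboptimality below $\eta\Delta^2/96$ identifies the codeword.

The KL divergence between any two data laws is at most $2n\Delta^2/C=S/32$. By Lemma C.4(b), identification fails for some codeword with probability at least
$$1-\frac{S/32+\log2}{S/8}\ge\frac12 .$$
Since $\eta\Delta^2\asymp\eta CS/n$, the proposition follows. ∎

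## C Auxiliary Lemmas

Lemmas C.1, C.2 and C.4 are classical.

**Lemma C.1** (John, 1948). Every real normed space $(\mathcal V,\|\cdot\|)$ of dimension at most $d$ has a Euclidean norm $|\cdot|$ with $\|f\|\le|f|\le\sqrt d\,\|f\|$ for all $f\in\mathcal V$.

**Lemma C.2.** Let $P,Q$ be distributions on a countable set.

(a) (Donsker–Varadhan) For bounded $u$, $\ \langle P,u\rangle\le\mathsf{KL}(P\|Q)+\log\langle Q,e^u\rangle$.

(b) $\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2\le\mathsf{KL}(P\|Q)$.

(c) (Maclaurin) If $A_1,\dots,A_m\ge0$ and $I$ is a uniformly random $n$-subset of $[m]$, then $\mathbb E\prod_{i\in I}A_i\le(m^{-1}\sum_iA_i)^n$.

**Lemma C.3.** Let $\pi^*$ be a distribution on $\{0,1\}$ with log-odds $w=\log(\pi^*(1)/\pi^*(0))$. If $w\,(\pi(1)-1/2)\le0$, then
$$\mathsf{KL}(\pi\|\pi^*)\ge\log\cosh(w/2)\ge\tfrac1{12}\min\{w^2,|w|\}.$$

*Proof.* The divergence is convex in $\pi(1)$ and vanishes at $\pi^*(1)$. It is therefore at least its value at $\pi(1)=1/2$, which is $\log\cosh(w/2)$. On $[0,1]$, concavity gives $\tanh t\ge2t/3$, so $\log\cosh t\ge t^2/3$. For $t\ge1$, convexity gives $\log\cosh t\ge t\log\cosh1\ge t/3$. ∎

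**Lemma C.4.** (a) (Gilbert–Varshamov) There is $\Omega\subset\{\pm1\}^S$ with $|\Omega|\ge e^{S/8}$ whose distinct elements differ in at least $S/4$ coordinates.

(b) (Fano) If $N\ge2$ distributions have pairwise KL divergences at most $I$, every test among them errs with probability at least $1-(I+\log2)/\log N$ under one of them.
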